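# Exact Almost Sure Uniform Rates for a Lipschitz Regression Function with I.I.D. Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Summary

Let $Y_i=g(x_i)+e_i$, where the fixed design in $[0,1]$ has largest gap $\delta_n=O(n^{-1})$, $g$ is Lipschitz of known order $\alpha\le1$ with known constant, and the errors are i.i.d. with mean zero and unknown law $F$. Put $\gamma=\alpha/(2\alpha+1)$. Cheng and Lin (1979) showed that a kernel estimator converges almost surely, uniformly on interior intervals, at a rate slightly slower than $n^{-\gamma}\log n$ when the errors have $2+1/\alpha$ moments.

We construct a nonlinear modification that needs only $q=(2\alpha+1)/(\alpha+1)\le3/2$ moments. Its uniform error on such intervals is almost surely at most $(A+o(1))(\delta_n\log n)^\gamma$, where $A$ is Korostelev's constant with the variance replaced by the reciprocal of the Fisher information of $F$. No density or symmetry is assumed.

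For regular designs, including the equispaced one, no estimator can lower $A$ or $q$. For these designs and a given regularly varying tail bound of index $-p$, $1<p<2$, we find the best almost sure error, with exact constants. The rate $(\log n/n)^\gamma$ is lost just beyond tails of order $t^{-q}(\log t/\log\log t)^{q-1}$.

*AMS subject classifications:* Primary 62G08; Secondary 60F15, 62C20.

*Key words and phrases:* Exact constant; Fisher information; infinite variance; Lipschitz; strong uniform convergence.

## 1. Introduction

We observe
$$Y_i=g(x_i)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the points $0=x_0\le x_1\le\dots\le x_n\le x_{n+1}=1$ may change with $n$, and $e_1,e_2,\dots$ is a single i.i.d. sequence with law $F$. Throughout, we assume
$$\delta_n=\max_{1\le i\le n+1}(x_i-x_{i-1})=O(n^{-1})$$
and $g\in\mathrm{Lip}(\alpha,L)$, that is, $|g(x)-g(y)|\le L|x-y|^\alpha$, with $0<\alpha\le1$ and $L>0$ known. We fix $0<a<b<1$, write $\|\cdot\|$ for the supremum norm on $[a,b]$, and set
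$$\gamma=\frac{\alpha}{2\alpha+1},\qquad q=\frac1{1-\gamma},\qquad r_n=(\delta_n\log n)^\gamma,\qquad \lambda_n=\log\log n .$$

Theorem 4 of Cheng and Lin (1979) bounds the almost sure uniform error of a kernel estimator when $E|e_1|^p<\infty$. Apart from slowly growing factors, it gives the exponent $\min\{\gamma,(1-1/p)\alpha/(\alpha+1)\}$. Strong uniform rates for linear smoothers were developed further by Mack and Silverman (1982), Stadtmüller (1986), Einmahl and Mason (2005), Hansen (2008), and Matsuoka and Torrent (2026). Stone (1982) showed that $(\log n/n)^\gamma$ is the optimal order. For Gaussian errors, Korostelev (1993) found the exact constant; see Donoho (1994) and Gaïffas (2005) for extensions.

Robust smoothers, such as those of Härdle, Janssen and Serfling (1988) and Cai and Zhou (2009), tolerate heavy tails. They estimate a median or an M-functional, which in general differs from $g$ when the errors are asymmetric. For the mean function, Ben-Hamou and Guyader (2023) obtain optimal deviation bounds under a finite variance. Baraud and Maillard (2025) allow $1\le p\le2$ and errors that are not identically distributed; their $\ell_1$-risk bound has a term $(D/n)^{1-1/p}$ for a model of dimension $D$. Young, Shah and Samworth (2026) adapt to the Fisher information in pointwise mean square error, under a finite variance and smoothness conditions.

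Our results show that, with identically distributed errors, the tails affect only one additive constant in $g$, and they give the exact cost of each part. Let $I(F)\in(0,\infty]$ be the Fisher information for location. It equals $\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $\infty$ otherwise. Define
$$A(J)=L^{1-2\gamma}\Big(\frac{\alpha+1}{2\alpha^2J}\Big)^{\gamma},\qquad A(\infty)=0.\tag{1.2}$$

A *tail bound* is a positive nonincreasing function $T$ that is regularly varying at infinity with index $-p$, $1<p<2$. Let $\mathcal F(T)$ be the set of laws with mean zero and $\limsup_{t\to\infty}P(|e_1|>t)/T(t)\le1$. Put $\nu_k=\lceil\exp(k/\log k)\rceil$ for $k\ge3$, and let $\bar n$ be the least $\nu_k\ge n$, so that $\bar n\sim n$. Define
$$B_p=\int_0^\infty\frac{z^{1-p}}{\sqrt{1+z^2}}\,dz=\frac{\Gamma(1-\frac p2)\,\Gamma(\frac{p-1}2)}{2\sqrt\pi},$$
$$t_n=\inf\Big\{t\ge1:\ T(t)\le\frac{\lambda_{\bar n}}{(p-1)B_p\bar n}\Big\},\qquad s_n=\frac p{p-1}\,\frac{t_n\lambda_n}{n}.\tag{1.3}$$
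For example, $T(t)=t^{-p}$ gives $s_n\asymp(\log\log n/n)^{1-1/p}$.

Section 2 proves that, for $F\in\mathcal F(T)$ with $I(F)\ge J$, where $0<J<\infty$, the almost sure uniform error can be made at most
$$(1+o(1))\,\{A(J)\,r_n+s_n\}.\tag{1.4}$$
Section 3 proves that, for regular designs, no estimator improves (1.4) by a constant factor on this class. It then derives the necessary and sufficient moment and tail conditions for the rate $r_n$. Section 4 treats monotone $g$.

The estimators to be discussed are as follows.

**(a)** The estimator of Cheng and Lin, also due to Gasser and Müller (1979), is
$$g_{1n}(x)=\sum_{i=1}^nY_i\int_{x_{i-1}}^{x_i}K_h(x-z)\,dz,\qquad K_h=h^{-1}K(\cdot/h).$$
We use Korostelev's kernel $K(u)=\frac{\alpha+1}{2\alpha}(1-|u|^\alpha)_+$, for which
$$\int K=1,\qquad\int|u|^\alpha K(u)\,du=\frac1{2\alpha+1},\qquad\int K^2=\frac{\alpha+1}{2\alpha+1}.\tag{1.5}$$

**(b)** To estimate $g$ up to a constant, we apply weights of this type to block estimates. Put $m=\lfloor\bar n^{2\gamma}\rfloor$, $N=\lfloor n/m\rfloor$, $\Delta=m\delta_n$, $\mathcal B_j=\{(j-1)m+1,\dots,jm\}$ and $z_j=x_{jm}$. For $1\le j\le N$, let $M_j$ solve $\sum_{i\in\mathcal B_j}\arctan(Y_i-M_j)=0$, and put $R_i=Y_i-M_j$ for $i\in\mathcal B_j$.

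Fix $\psi_1,\psi_2,\dots\in C_c^2(\mathbb R)$ with $|\psi_l|,|\psi_l'|,|\psi_l''|\le1$, whose scalar multiples are dense in $C_c^1(\mathbb R)$ for the norm $\sup|\psi|+\sup|\psi'|$. For $l\le\log n$ compute
$$\hat D_l=\frac1{mN}\sum_{i\le mN}\psi_l'(R_i),\qquad\hat V_l=\frac1{mN}\sum_{i\le mN}\psi_l^2(R_i),\qquad\hat J_l=\frac{\hat D_l^2}{\hat V_l+1/\lambda_n}.$$
Let $\hat l$ be the first maximizer of $\hat J_l$, and let $\hat D,\hat V,\hat J$ be the corresponding values. Define
$$Z_j=M_j+\frac1{m\hat D}\sum_{i\in\mathcal B_j}\psi_{\hat l}(R_i),\qquad h=\Big(\frac{A(\hat J)r_n}{L}\Big)^{1/\alpha},\qquad w_d=\int_{(d-1/2)\Delta}^{(d+1/2)\Delta}K_h\quad(d\in\mathbb Z).$$
With $j(x)=\max\{0\le j\le N:z_j\le x\}$ and $\bar Z=N^{-1}\sum_jZ_j$, set
$$G_n(x)=\sum_{j=1}^Nw_{j-j(x)}(Z_j-\bar Z).\tag{1.6}$$
If $\hat J=0$, set $G_n=0$.

**(c)** The proposed estimators of $g$ are
$$\hat g_n=G_n+\frac1n\sum_{i=1}^nY_i,\qquad\hat g_n^T=G_n+\frac{t_n}n\sum_{i=1}^n\operatorname{arcsinh}(Y_i/t_n).\tag{1.7}$$
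The first uses no information about $F$. The second uses only $T$.

Several ingredients are borrowed. Fitting robustly and correcting the intercept afterwards is familiar in linear models; see Wang, Zheng, Zhou and Zhou (2021). The step from $M_j$ to $Z_j$ follows the adaptive location estimator of Stone (1975), and the choice of $\hat l$ rests on Huber's variational formula. Smoothing on the index scale goes back to Yang (1981).

The soft truncation in (1.7) is in the manner of Catoni (2012). Its form is suggested by the link between estimation and Hellinger affinity in Juditsky and Nemirovski (2009); see van Parys and Zwart (2026) for sharp constants for a mean over moment classes. Iterated logarithm upper bounds for heavy-tailed means appear in Whitehouse et al. (2024).

## 2. Rates of Strong Uniform Convergence

In this section, order relations involving random quantities hold with probability one, uniformly in $j\le N$ and $l\le\log n$. We use the following notation.

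(I) $\theta$ is the unique root of $E\arctan(e_1-\theta)=0$, and $\tilde e_i=e_i-\theta$.

(II) $D_l=E\psi_l'(\tilde e_1)$ and $V_l=E\psi_l^2(\tilde e_1)$.

(III) $\zeta_{jl}=m^{-1}\sum_{i\in\mathcal B_j}\{\psi_l(\tilde e_i)-E\psi_l(\tilde e_1)\}$ for all $j\ge1$. These variables depend on $n$ only through $\bar n$.

(IV) $\bar g_n=n^{-1}\sum_{i\le n}g(x_i)$ and $v_n=n^{-\gamma}(\log n)^{1/2}$.

Since $\delta_n\ge1/(n+1)$ and $\alpha(1-2\gamma)=\gamma$, we have $r_n\asymp(\log n/n)^\gamma$ and $\Delta^\alpha\asymp n^{-\gamma}$. We also need the following formula (Huber (1981), Section 4.4), valid for every $F$:
$$I(F)=\sup\Big\{\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF}:\ \psi\in C_c^1(\mathbb R),\ \int\psi^2\,dF>0\Big\}.\tag{2.1}$$

The first lemma linearizes the block estimates.

**LEMMA 1.** *For every law $F$, with probability one:*

(i) *$\hat J\to I(F)$, $1/|\hat D|=O(\lambda_n^{1/2})$, and $V_{\hat l}+1/\log n\le\hat D^2/\hat J$ for large $n$;*

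(ii) *$Z_j-\bar Z=g(z_j)-\bar g_n+\zeta_{j\hat l}/\hat D+o(r_n)$.*

**PROOF.** We have $mv_n^2\sim\log n$. By Hoeffding's inequality and the Borel–Cantelli lemma, the block averages of $\psi_l'(\tilde e_i)$ and $\psi_l^2(\tilde e_i)$ are within $O(v_n)$ of $D_l$ and $V_l$. Similarly,
$$N^{-1}\sum_{j\le N}\zeta_{jl}=O\big((\log n/n)^{1/2}\big).\tag{2.2}$$

For any fixed $C$, the block averages of $\arctan(\tilde e_i\pm Cv_n)$ are eventually within $C_0v_n$ of their means, where $C_0$ does not depend on $C$. The function $y\mapsto E\arctan(\tilde e_1-y)$ vanishes at $0$ and has a strictly negative derivative there. Taking $C$ large, we find that the root of $\sum_{i\in\mathcal B_j}\arctan(\tilde e_i-y)=0$ lies in $[-Cv_n,Cv_n]$. Since $|g(x_i)-g(z_j)|\le L\Delta^\alpha$ for $i\in\mathcal B_j$, monotonicity gives
$$u_j:=M_j-g(z_j)-\theta=O(v_n),\qquad R_i=\tilde e_i-u_j+O(n^{-\gamma})\quad(i\in\mathcal B_j).\tag{2.3}$$

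It follows that $\hat D_l-D_l$ and $\hat V_l-V_l$ are $O(v_n)$, and so
$$\hat J=\max_{l\le\log n}\frac{D_l^2}{V_l+1/\lambda_n}+O(v_n\lambda_n^2).$$
The maximum increases with $n$. Its limit is at least $I(F)$, by (2.1), translation invariance of $I$, and the density property of $(\psi_l)$. If $I(F)<\infty$, integration by parts and the Cauchy–Schwarz inequality give $D_l^2\le I(F)V_l$. Thus the limit is $I(F)$. The rest of (i) follows from $\hat D^2=\hat J(\hat V+1/\lambda_n)$.

For (ii), Taylor's formula and (2.3) give
$$\frac1m\sum_{i\in\mathcal B_j}\psi_l(R_i)=E\psi_l(\tilde e_1)+\zeta_{jl}-u_j\hat D_l+O(v_n^2+n^{-\gamma}).$$
Taking $l=\hat l$, we obtain
$$Z_j=g(z_j)+c_n+\zeta_{j\hat l}/\hat D+O(n^{-\gamma}\lambda_n^{1/2}),$$
where the random number $c_n$ does not depend on $j$. The remainder is $o(r_n)$. Now subtract the average over $j$, and use (2.2) together with $N^{-1}\sum_jg(z_j)=\bar g_n+O(\Delta^\alpha+m/n)=\bar g_n+O(n^{-\gamma})$. □

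The next lemma controls all weighted sums over a short run of blocks at once. This allows both a random bandwidth and a design that changes with $n$.

**LEMMA 2.** *Let $\kappa=\lceil(\log\bar n)^{1-\gamma}\rceil$. For every $F$, with probability one, uniformly in $0\le j\le N$ and $l\le\log n$,*
$$\sum_{d=1}^{\kappa}\zeta_{j+d,l}^2\le(1+o(1))\,\frac{2\log n}{(2\alpha+1)m}\Big(V_l+\frac1{\log n}\Big).$$

**PROOF.** Fix $0<\varepsilon<1$ and $\nu=\bar n$. Put $V=V_l+1/\log\nu$ and $y=(1+\varepsilon)\{2(1-2\gamma)mV\log\nu\}^{1/2}$.

For a unit vector $c\in\mathbb R^\kappa$, the variable $m\sum_dc_d\zeta_{j+d,l}$ is a sum of independent centered terms bounded by $2$, and its variance is at most $mV$. Also $y/(mV)=O(m^{-1/2}\log\nu)\to0$. By Bernstein's inequality, for large $\nu$ this variable exceeds $y$ with probability at most
$$\exp\{-y^2/(2mV+4y/3)\}\le\nu^{-(1+\varepsilon)(1-2\gamma)}.$$

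The unit sphere has an $\varepsilon$-net with at most $(3/\varepsilon)^\kappa=\nu^{o(1)}$ points. The Euclidean norm of a vector is at most $(1-\varepsilon)^{-1}$ times its largest inner product with a point of the net. Take a union bound over the net, over $0\le j\le\nu/m=O(\nu^{1-2\gamma})$ and over $l\le\log\nu$. Outside an event of probability at most $\nu^{-\varepsilon(1-2\gamma)+o(1)}$, we get
$$\Big(\sum_d\zeta_{j+d,l}^2\Big)^{1/2}\le\frac{y}{(1-\varepsilon)m}\quad\text{for all such }j,l.$$
These probabilities are summable along $(\nu_k)$. Since $1-2\gamma=1/(2\alpha+1)$ and $\varepsilon$ is arbitrary, the lemma follows. □

We can now estimate the centered regression function with no condition on the error law.

**THEOREM 1.** *For every law $F$ and every $g\in\mathrm{Lip}(\alpha,L)$,*
$$\limsup_{n\to\infty}r_n^{-1}\|G_n-(g-\bar g_n)\|\le A(I(F))\quad\text{w.p.1}.$$

**PROOF.** Lemma 1(i) gives $h\to0$ and $h/\Delta=O((\log n)^{1-2\gamma})$. For $x\in[a,b]$ we have $j(x)\ge a/\Delta-1$ and $N-j(x)\ge(1-b)/\Delta-1$. Hence, for large $n$, the indices $j(x)+d$ with $w_d\ne0$ lie in $\{1,\dots,N\}$ and form a run of length at most $\kappa$. The weights are nonnegative and sum to one. By Lemma 1(ii), uniformly on $[a,b]$,
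$$G_n(x)-g(x)+\bar g_n=\sum_dw_d\{g(z_{j(x)+d})-g(x)\}+\hat D^{-1}\sum_dw_d\zeta_{j(x)+d,\hat l}+o(r_n).\tag{2.4}$$

Since $|z_{j(x)+d}-x|\le(|d|+1)\Delta$, the first term is bounded in absolute value by
$$L\int(|z|+2\Delta)^\alpha K_h(z)\,dz\le\frac{Lh^\alpha}{2\alpha+1}+L(2\Delta)^\alpha .$$

By the Cauchy–Schwarz inequality, $\sum_dw_d^2\le\Delta\int K_h^2$. Using (1.5), Lemma 2 and Lemma 1(i), we bound the square of the second term by
$$(1+o(1))\,\frac{m\delta_n(\alpha+1)}{(2\alpha+1)h}\cdot\frac{2\log n}{(2\alpha+1)m\hat J}=(1+o(1))\Big(\frac{2\alpha Lh^\alpha}{2\alpha+1}\Big)^2 .$$
The equality holds because the definition of $h$ is equivalent to
$$L^2h^{2\alpha+1}=\frac{(\alpha+1)\delta_n\log n}{2\alpha^2\hat J}.\tag{2.5}$$

Thus (2.4) is bounded in absolute value by $(1+o(1))Lh^\alpha+o(r_n)$. Finally, $Lh^\alpha=A(\hat J)r_n$ and $A(\hat J)\to A(I(F))$. □

Moment conditions are needed only for the remaining number $\bar g_n$. We use two standard facts on regular variation: Potter's bounds and the inversion theorem (Bingham, Goldie and Teugels (1987), Theorems 1.5.6 and 1.5.12). By the latter, $t_n$ and $s_n$ are asymptotic to regularly varying functions of $n$ of indices $1/p$ and $1/p-1$, and
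$$(p-1)B_p\,nT(t_n)\sim\lambda_n.\tag{2.6}$$
Write $H(z)=\sqrt{1+z^2}-1$, so that $B_p=\int_0^\infty H'(z)z^{-p}\,dz$.

**THEOREM 2.** *Let $g\in\mathrm{Lip}(\alpha,L)$.*

(i) *If $Ee_1=0$ and $E|e_1|^p<\infty$ with $1\le p<2$, then w.p.1*
$$\|\hat g_n-g\|\le\{A(I(F))+o(1)\}\,r_n+o(n^{-(1-1/p)}).$$
*In particular, if $Ee_1=0$ and $E|e_1|^q<\infty$, then*
$$\limsup_{n\to\infty}r_n^{-1}\|\hat g_n-g\|\le A(I(F))\quad\text{w.p.1}.\tag{2.7}$$

(ii) *If $T$ is a tail bound and $F\in\mathcal F(T)$, then w.p.1*
$$\|\hat g_n^T-g\|\le\{A(I(F))+o(1)\}\,r_n+(1+o(1))\,s_n .$$

**PROOF.** Part (i) follows from Theorem 1 and the Marcinkiewicz–Zygmund law $\sum_{i\le n}e_i=o(n^{1/p})$, since $1-1/q=\gamma$.

For (ii), put
$$\Lambda(t)=EH(e_1/t)=\int_0^\infty H'(z)P(|e_1|>tz)\,dz .$$
For fixed $y_0$, the range $z<y_0/t$ contributes $O(t^{-2})=o(T(t))$. On the remaining range, with $y_0$ large, use the definition of $\mathcal F(T)$, Potter's bounds and dominated convergence. This gives $\Lambda(t)\le(B_p+o(1))T(t)$.

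We have $\exp(\pm\operatorname{arcsinh}z)=1+H(z)\pm z$ and $Ee_1=0$. So, for fixed $t$, the sequences $\exp\{\pm\sum_{i\le n}\operatorname{arcsinh}(e_i/t)\}$ are submartingales with means $(1+\Lambda(t))^n$. Doob's inequality yields
$$P\Big(\max_{n\le\nu}\Big|\sum_{i\le n}\operatorname{arcsinh}(e_i/t_\nu)\Big|>\nu\Lambda(t_\nu)+(1+\varepsilon)\lambda_\nu\Big)\le2(\log\nu)^{-1-\varepsilon},$$
which is summable along $(\nu_k)$. Put $\phi_n(y)=t_n\operatorname{arcsinh}(y/t_n)$. As $t_n=t_{\bar n}$, relation (2.6) gives
$$\Big|\frac1n\sum_{i\le n}\phi_n(e_i)\Big|\le\Big(\frac1{p-1}+1+o(1)\Big)\frac{t_n\lambda_n}n=(1+o(1))s_n.$$

Next, $0\le1-\phi_n'(y)\le|y|/t_n$. With $C=\sup_{[0,1]}|g|$, this implies
$$|\phi_n(Y_i)-\phi_n(e_i)-g(x_i)|\le C(|e_i|+C)/t_n .$$
By the strong law, the average of these terms is $O(1/t_n)$, which is $o(s_n)$ because $p<2$. Hence $|n^{-1}\sum_i\phi_n(Y_i)-\bar g_n|\le(1+o(1))s_n$, and Theorem 1 completes the proof. □

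**REMARKS.** (a) Let $\alpha=1$ and $x_i=i/n$. Under three moments, Cheng and Lin obtain the error $o(n^{-1/3}\beta_n\log n)$ for any $\beta_n\to\infty$. Under $3/2$ moments, (2.7) gives
$$\limsup_{n\to\infty}\,(n/\log n)^{1/3}\|\hat g_n-g\|\le(L/I(F))^{1/3}\quad\text{w.p.1}.$$
If $F$ has variance $\sigma^2$, then $1/I(F)\le\sigma^2$, so the constant never exceeds Korostelev's.

(b) Linear estimators cannot reach this rate uniformly in $g$ with so few moments. Let $F$ be symmetric with $P(|e_1|>t)=t^{-p}$ for $t\ge1$, where $p>1$. Suppose $\tilde g=\sum_ic_i(\cdot)Y_i$, with nonrandom $c_i$, satisfies $P(\|\tilde g-g\|>\eta)\le1/4$ for all $g\in\mathrm{Lip}(\alpha,L)$.

Lévy's inequality at $g=0$ gives $P(\max_i\|c_i\||e_i|>\eta)\le1/2$, whence $\sum_i\|c_i\|^p\le\eta^p$. By symmetry of $F$, the bias is at most $\eta$ for every $g$. Applying this to $g(x)=(2\eta-L|x-y|^\alpha)_+$ shows that $\sum_{|x_i-y|<h}\|c_i\|\ge1/2$ for each $y\in[a,b]$, where now $h=(2\eta/L)^{1/\alpha}$. Summing over disjoint intervals and using Hölder's inequality,
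$$(b-a)/(4h)\le\sum_i\|c_i\|\le n^{1-1/p}\eta .$$
Thus $\eta\ge cn^{-(1-1/p)\alpha/(\alpha+1)}$ with $c>0$. This is slower than $r_n$ by a power of $n$ when $p<2+1/\alpha$.

## 3. Optimality of the Rates and Constants

An *estimator* is now any sequence $\tilde g_n(x)$ of measurable functions of $Y_1,\dots,Y_n$. We call the design *regular* if, for each $\varepsilon>0$, there is a nondegenerate interval $Q\subset[a,b]$ in which consecutive design points are at least $(1-\varepsilon)\delta_n$ apart for all large $n$. The design $x_i=i/n$ is regular. So is the design formed by the $i/n$-quantiles of a positive continuous density whose minimum is attained in $[a,b]$.

We work along $n_k=k^k$. Note that $n_{k+1}/n_k\to\infty$ and $\lambda_{n_k}\sim\log k$. The first lemma is a form of the tilting argument of Shannon, Gallager and Berlekamp (1967).

**LEMMA 3.** *Let $f_+,f_-$ be probability densities with affinity $\rho=\int\sqrt{f_+f_-}>0$. Put $W=\log(f_+/f_-)$, and suppose $W$ has finite mean $E_*W$ and variance $\mathrm{Var}_*W$ under the density $\sqrt{f_+f_-}/\rho$. Then the Bayes error $\pi$ for testing $f_+$ against $f_-$ with equal priors satisfies*
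$$\pi\ge\tfrac12\rho\exp\{-\tfrac12|E_*W|-\tfrac12(\mathrm{Var}_*W)^{1/2}\}.$$

**PROOF.** We have $\pi=\frac12\int\min(f_+,f_-)=\frac12\rho E_*e^{-|W|/2}$. Apply Jensen's inequality. □

The next lemma uses Korostelev's bumps, placed at all scales within one function. It bounds the oscillation of the error, and not only its norm. This will allow us to add two lower bounds.

**LEMMA 4.** *Let the design be regular, $0<J<\infty$ and $0<\varepsilon<1$. There exist a random function $g_\sigma\in\mathrm{Lip}(\alpha,L)$ and finite sets $\mathcal Y_k\subset[a,b]$ with the following property. Let $X_1,X_2,\dots$ be i.i.d. with Fisher information $J$ and independent of $g_\sigma$, and let $\tilde g_n$ be any estimator computed from $Y_i=g_\sigma(x_i)+X_i$. Then w.p.1, for all large $k$,*
$$\max_{\mathcal Y_k}(\tilde g_{n_k}-g_\sigma)-\min_{\mathcal Y_k}(\tilde g_{n_k}-g_\sigma)\ge2\eta_k,\qquad\eta_k=(1-\varepsilon)A(J)r_{n_k}.\tag{3.1}$$

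**PROOF.** Take $Q$ as in the definition of regularity, and disjoint subintervals $Q_k$ of length $|Q|/(2k^2)$, $k\ge3$. Put $h_k=(\eta_k/L)^{1/\alpha}$. Place in $Q_k$ as many disjoint cells of length $2(1+2^{1/\alpha})h_k$ as possible. Their centers $y_{kj}$ form $\mathcal Y_k$, and their number is $N_k=n_k^{1-2\gamma+o(1)}$. With independent fair signs $\sigma_{kj}$, set
$$g_\sigma=\sum_{k,j}\sigma_{kj}\beta_{kj},\qquad\beta_{kj}(x)=(\eta_k-L|x-y_{kj}|^\alpha)_+ .$$
Each bump belongs to $\mathrm{Lip}(\alpha,L)$. Points $x,y$ in the supports of two different bumps, of stages $k$ and $k'$, satisfy $L|x-y|^\alpha\ge2\max(\eta_k,\eta_{k'})$. Hence $g_\sigma\in\mathrm{Lip}(\alpha,L)$.

We first consider one observation. Let $f$ be the density of $X_1$, and put $f_\pm=f(\cdot\mp y)$ and $w=\log(f_+/f_-)$. Since $J<\infty$, the function $\sqrt f$ is absolutely continuous with derivative in $L_2$. So, as $y\to0$,
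$$y^{-2}(\sqrt{f_+}-\sqrt{f_-})^2\to4\{(\sqrt f)'\}^2\quad\text{in }L_1 .$$
The limit has integral $J$ and vanishes a.e. on $\{f=0\}$. We claim that
$$\int\sqrt{f_+f_-}=1-\tfrac12Jy^2+o(y^2),\qquad\int w^2\sqrt{f_+f_-}=O(y^2),\qquad\int w\sqrt{f_+f_-}=o(y^2).\tag{3.2}$$
The first relation is immediate. The second follows from $(\sqrt{f_+}-\sqrt{f_-})^2=4\sqrt{f_+f_-}\sinh^2(w/4)$ on $\{f_+f_->0\}$. For the third, write
$$f_+-f_--w\sqrt{f_+f_-}=(\sqrt{f_+}-\sqrt{f_-})^2\chi(w),\qquad\chi(w)=\frac{2\sinh(w/2)-w}{4\sinh^2(w/4)}.$$
Here $\chi$ extends continuously to $[-\infty,\infty]$, with $\chi(0)=0$ and $\chi(\pm\infty)=\pm1$. Since $w\to0$ on $\{f>0\}$, the integral of the right side is $o(y^2)$. As $\int(f_+-f_-)=0$, this proves (3.2).

Now let $n=n_k$. By unimodality of the bump, the spacing of the design in $Q$, and the identity (2.5) with $J$ in place of $\hat J$,
$$\frac J2\sum_i\beta_{kj}^2(x_i)\le\frac J2\cdot\frac{4\alpha^2\eta_k^2h_k}{(\alpha+1)(2\alpha+1)(1-\varepsilon)\delta_n}+J\eta_k^2\le(1-\varepsilon)^2(1-2\gamma)\log n+o(1).$$
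Apply Lemma 3 to the observations in the support of $\beta_{kj}$. Both the affinity and the tilted density factorize. By (3.2), uniformly in $j$,
$$\rho\ge n^{-(1-\varepsilon)^2(1-2\gamma)+o(1)},\qquad E_*W=o(\log n),\qquad\mathrm{Var}_*W=O(\log n).$$
So, for large $k$, the Bayes error for each $\sigma_{kj}$ is at least $\pi_k=n^{-(1-\varepsilon)(1-2\gamma)}$. These $N_k$ testing problems are independent, and the other observations carry no information about them. Any rule therefore recovers all signs of stage $k$ with probability at most $\exp(-N_k\pi_k)$.

If (3.1) fails, then $\tilde g_n(y_{kj})>\tilde g_n(y_{kj'})$ whenever $\sigma_{kj}=1$ and $\sigma_{kj'}=-1$. In that case one of the $N_k+1$ rules "assign $+1$ to the $s$ largest values of $\tilde g_n$ on $\mathcal Y_k$", $0\le s\le N_k$, recovers all the signs. Hence (3.1) fails with probability at most $(N_k+1)\exp(-N_k\pi_k)$. This is summable, because $N_k\pi_k=n_k^{\varepsilon(1-2\gamma)+o(1)}$. □

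We turn to the additive constant. Duchi and Haque (2024) derive iterated logarithm lower bounds by encoding a sequence of tests in one parameter. We use that idea, placing the tests in disjoint parts of the tail so that they become independent.

**LEMMA 5.** *Let $T$ be a tail bound, $0<J<\infty$ and $0<\varepsilon<1$. There exist a random sequence $\xi$ and variables $X_1,X_2,\dots$ such that:*

(i) *given $\xi$, the $X_i$ are i.i.d. with Fisher information $J$, mean $\mu=\mu(\xi)$, and $P(|X_1|>t\mid\xi)\sim T(t)$;*

(ii) *for any statistics $\tilde\mu_k=\tilde\mu_k(X_1,\dots,X_{n_k})$, w.p.1, $|\tilde\mu_k-\mu|\ge(1-\varepsilon)s_{n_k}$ for infinitely many $k$.*

**PROOF.** Put $u(z)=H'(z)=z/\sqrt{1+z^2}$, and note that $1-\sqrt{1-u^2(z)}=zu(z)-H(z)$. Integration by parts gives $\int_0^\infty H(z)pz^{-p-1}dz=B_p$. Therefore
$$\int_0^\infty zu(z)\,pz^{-p-1}dz=pB_p,\qquad\int_0^\infty\{1-\sqrt{1-u^2(z)}\}\,pz^{-p-1}dz=(p-1)B_p .$$
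Let $c_1,c_2\in(0,1)$ be the fractions of these two integrals contributed by $(1/M,M]$. Fix $M>1$ so large that $c_1>1-\varepsilon$. Write $t_{(k)}=t_{n_k}$. The sets $\mathcal E_k=(t_{(k)}/M,Mt_{(k)}]$ are disjoint for $k\ge k_0$, and we consider only such $k$.

Put $c=2\pi/\sqrt J$. Choose a variable $Z$ with values in $\{0,c,2c,\dots\}$ and $P(Z>t)\sim T(t)$. Let $\xi_k$ be independent fair signs. Given $\xi$, let the $S_i$ be i.i.d., with $|S_i|$ distributed as $Z$ and
$$P(S_i=s\mid\xi)=\tfrac12P(Z=|s|)\{1+\xi_ku(s/t_{(k)})\}\quad\text{if }|s|\in\mathcal E_k .$$
Outside these sets the sign of $S_i$ is fair.

Let the $U_i$ be i.i.d. and independent of everything else, with density $(2/c)\cos^2(\pi y/c)$ on $|y|\le c/2$. This density has Fisher information $J$, and its translates by multiples of $c$ do not overlap. Hence $X_i=S_i+U_i$ satisfies (i), with
$$\mu=\sum_k\xi_kd_k,\qquad d_k=E[Zu(Z/t_{(k)});Z\in\mathcal E_k].$$
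As $t\to\infty$, the measures $P(Z/t\in dz)/T(t)$ converge vaguely on $(0,\infty)$ to $pz^{-p-1}dz$. Together with (2.6), this gives
$$d_k\sim c_1s_{n_k},\qquad n_kE\Big[1-\sqrt{1-u^2(Z/t_{(k)})};Z\in\mathcal E_k\Big]\sim c_2\log k,\tag{3.3}$$
and $n_kP(Z\in\mathcal E_k)=O(\log k)$. In particular $d_{k+1}/d_k\to0$, so that $\sum_{j>k}d_j=o(d_k)$.

Let $\tau_1<\tau_2<\cdots$ be the points of an independent Poisson process of rate one, and put $n_k'=n_k+n_k^{2/3}$. With probability one, $\tau_{n_k}\le n_k'$ for large $k$. Let $\mathcal H_k$ be generated by all the $U_i$, the $\xi_j$ with $j<k$, and the points $(\tau_i,S_i)$ with $\tau_i\le n_k'$. These σ-fields increase with $k$.

Given $\xi$, the parts of the marked process with $|S_i|\in\mathcal E_k$, $k\ge k_0$, and the remaining part are independent Poisson processes. The law of the $k$th part depends only on $\xi_k$, and its total intensity does not depend on $\xi_k$. The law of the remaining part does not depend on $\xi$. Thus the posterior log odds of $\xi_k$ given $\mathcal H_k$ are
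$$W_k=\sum_{\tau_i\le n_k',\ |S_i|\in\mathcal E_k}2\operatorname{arcsinh}(S_i/t_{(k)}),$$
and the $W_k$ are unconditionally independent.

Apply Lemma 3 to the two possible laws of the $k$th part on $[0,n_k']$. By (3.3), their affinity is
$$\exp\Big\{-n_k'E\Big[1-\sqrt{1-u^2(Z/t_{(k)})};Z\in\mathcal E_k\Big]\Big\}=k^{-c_2+o(1)}.$$
The tilted law is Poisson, and its intensity is the geometric mean of the two intensities. This intensity is symmetric in $s$ and has mass $O(\log k)$. The summands of $W_k$ are odd in $S_i$ and bounded by $2\operatorname{arcsinh}M$. Hence $E_*W_k=0$ and $\mathrm{Var}_*W_k=O(\log k)$. The Bayes error therefore satisfies
$$E(1+e^{|W_k|})^{-1}\ge k^{-c_2+o(1)}.$$
Since $c_2<1$, these expectations have an infinite sum. The variables are independent and lie in $[0,1]$, so
$$\sum_k(1+e^{|W_k|})^{-1}=\infty\quad\text{w.p.1}.\tag{3.4}$$

Set $\tilde\xi_k=-1$ if $\tau_{n_k}\le n_k'$ and $\tilde\mu_k<\sum_{j<k}\xi_jd_j$, and $\tilde\xi_k=1$ otherwise. This variable is $\mathcal H_k$-measurable. The event $\{\tilde\xi_k\ne\xi_k\}$ belongs to $\mathcal H_{k+1}$, and its conditional probability given $\mathcal H_k$ is at least $(1+e^{|W_k|})^{-1}$. By (3.4) and Lévy's conditional Borel–Cantelli lemma, it occurs infinitely often w.p.1. When it occurs and $k$ is large,
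$$|\tilde\mu_k-\mu|\ge d_k-\sum_{j>k}d_j\ge(1-\varepsilon)s_{n_k}.\qquad\square$$

The two lemmas combine to give the main result.

**THEOREM 3.** *Let the design be regular, let $T$ be a tail bound, and let $0<J<\infty$.*

(i) *For every $g\in\mathrm{Lip}(\alpha,L)$ and every $F\in\mathcal F(T)$ with $I(F)\ge J$,*
$$\limsup_{n\to\infty}\frac{\|\hat g_n^T-g\|}{A(J)r_n+s_n}\le1\quad\text{w.p.1}.$$

(ii) *For every estimator $\tilde g_n$ and every $0<\varepsilon<1$, there exist $g\in\mathrm{Lip}(\alpha,L)$ and $F\in\mathcal F(T)$ with $I(F)=J$, neither depending on $n$, such that*
$$\limsup_{n\to\infty}\frac{\|\tilde g_n-g\|}{A(J)r_n+s_n}\ge1-\varepsilon\quad\text{w.p.1}.$$

**PROOF.** Part (i) follows from Theorem 2(ii).

For (ii), take $g_\sigma$ from Lemma 4 and, independently, $\xi$ and $(X_i)$ from Lemma 5. Given $(\sigma,\xi)$, the data $Y_i=g_\sigma(x_i)+X_i$ follow (1.1) with $g=g_\sigma+\mu$ and $e_i=X_i-\mu$. This error law lies in $\mathcal F(T)$ and has information $J$.

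Let $m_k^+$ and $m_k^-$ be the maximum and minimum of $\tilde g_{n_k}-g_\sigma$ on $\mathcal Y_k$. Then
$$\max_{\mathcal Y_k}|\tilde g_{n_k}-g|=\frac{m_k^+-m_k^-}2+\Big|\frac{m_k^++m_k^-}2-\mu\Big|.$$
By Lemma 4, applied given $\xi$, the first term is at least $(1-\varepsilon)A(J)r_{n_k}$ for all large $k$. Given $\sigma$, the midpoint $(m_k^++m_k^-)/2$ is a function of $X_1,\dots,X_{n_k}$. By Lemma 5, the second term is at least $(1-\varepsilon)s_{n_k}$ for infinitely many $k$.

Both statements hold w.p.1 under the joint law. By Fubini's theorem, they hold with conditional probability one for some fixed value of $(\sigma,\xi)$. □

Say that the rate $r_n$ is *attainable* on a class of error laws if one estimator satisfies $\|\tilde g_n-g\|=O(r_n)$ w.p.1 for every law in the class and every $g\in\mathrm{Lip}(\alpha,L)$.

**THEOREM 4.** *Let the design be regular.*

(i) *For $p\ge1$, the rate $r_n$ is attainable on the class of centered laws with a finite $p$th moment if and only if $p\ge q=(2\alpha+1)/(\alpha+1)$.*

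(ii) *Let $T$ be a tail bound such that*
$$t^q\Big(\frac{\log\log t}{\log t}\Big)^{q-1}T(t)\to\tau\in[0,\infty].$$
*Then*
$$(n/\log n)^\gamma s_n\to(qB_q\tau)^{1-\gamma}(q-1)^{-\gamma},\tag{3.5}$$
*and $r_n$ is attainable on $\mathcal F(T)$ if and only if $\tau<\infty$.*

**PROOF.** We begin with (ii). Let $-p$ be the index of $T$. If $p>q$, both the limit and the right side of (3.5) are $0$. If $p<q$, both are $\infty$. If $p=q$, then $\log t_n\sim q^{-1}\log n$ and $\log\log t_n\sim\lambda_n$. By (2.6), there are numbers $\tau^{(n)}\to\tau$ with
$$(t_n\lambda_n)^q\sim(q-1)B_q\,\tau^{(n)}\,n\,(q^{-1}\log n)^{q-1}.$$
Substituting in (1.3) and using $1/q=1-\gamma$ gives (3.5). The claim about attainability now follows from Theorem 3.

In (i), sufficiency is (2.7). If $p<q$, apply (ii) to $T(t)=t^{-p'}$ with $p<p'<q$. Here $\tau=\infty$, and every law in $\mathcal F(T)$ has a finite $p$th moment. □

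**REMARKS.** (a) For regular designs, the constant in (2.7) cannot be lowered over $\mathrm{Lip}(\alpha,L)$ for any single $F$ with $I(F)<\infty$, even if $F$ is known. This follows from Lemma 4 with $X_i=e_i$ and Fubini's theorem.

(b) Let $\alpha=1$, $x_i=i/n$, and $T(t)\sim\tau t^{-3/2}(\log t/\log\log t)^{1/2}$ with $0<\tau<\infty$. The smallest almost sure bound on $\limsup(n/\log n)^{1/3}\|\tilde g_n-g\|$ that an estimator can guarantee for all $g\in\mathrm{Lip}(1,L)$ and all $F\in\mathcal F(T)$ with $I(F)\ge J$ is
$$\Big(\frac LJ\Big)^{1/3}+\Big(\frac{9\,\Gamma(1/4)^4\,\tau^2}{8\pi}\Big)^{1/3}.$$

## 4. Estimation of a Monotone $g(x)$

Suppose $g$ is nondecreasing. For either estimator $\tilde g_n$ in (1.7), put $g_n^*(x)=\sup_{a\le y\le x}\tilde g_n(y)$. This function is nondecreasing on $[a,b]$. Since $g(x)=\sup_{a\le y\le x}g(y)$, we have $\|g_n^*-g\|\le\|\tilde g_n-g\|$. The upper bounds of Theorem 2 therefore hold for an isotonic estimator under the same conditions. The lower bounds of Section 3 are not claimed for the monotone subclass.
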